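# Pandora's Problem with a Fixed Schedule and Immediate Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximation algorithms for Pandora's problem with deadlines, and for many other constrained search problems, typically return a *simple* strategy: it fixes a sequence of boxes in advance and accepts or rejects each box on the spot. The standard analysis pays an adaptivity gap for the first restriction and a prophet inequality for the second, and multiplies the two losses.

We determine the combined loss when values are independent, the visiting order obeys an arbitrary prefix-closed constraint, a visited box may be left unopened, and the selected boxes must be independent in $k$ matroids. The worst-case loss is $\Theta(k)$, whereas the product of the known bounds is $O(k^2\log k)$. For one matroid it is exactly $e$. If the constraint restricts only the set of visited boxes, the loss is at most $k+1$, and exactly $2$ for one matroid. The upper bounds establish that good simple strategies exist. We do not claim to find them in polynomial time.

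## Introduction

In the search model of Weitzman (1979), a decision maker pays to inspect boxes with random rewards and then keeps the best reward found. Berger et al. (2024) added deadlines and time slots, as faced by an employer whose candidates are available only on certain days. Their strategy has two attractive features. The interview schedule can be announced in advance, and every candidate gets an answer immediately, so no reward expires while the search continues.

Their analysis charges for these features separately. Fixing the schedule costs a factor $2$ through an adaptivity gap, and deciding immediately costs another factor $2$ through a prophet inequality. They observe that each step is tight in general and call for a more direct approach. Qin et al. (2026) found one for selecting a single box under deadlines, where the total loss is only $2$.

The question becomes more serious when several boxes are selected. Suppose that the selected set must be independent in $k$ matroids, which can express quotas, assignments to positions, or shared resources. Then each of the two losses grows polynomially with $k$. Must a simple strategy pay for both?

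**Our results.** We compare the best simple strategy with the best adaptive strategy that may postpone all selections to the end. We call the worst-case ratio of their utilities the *gap*. Throughout, values are independent and finitely supported, rewards add up, and a strategy may decline to open a box that it visits.

**Result 1** (see Theorems 1 and 2). For $k$ matroids and arbitrary prefix-closed constraints on the visiting order, the gap is $\Theta(k)$. It is at most $80k+5$, and it is $\Omega(k)$ even for partition matroids and zero costs.

Thus, up to a constant, the bound known for the prophet inequality alone also pays for giving up adaptivity. For one matroid we obtain the exact constant. It lies strictly between the single-box value $2$ and the product $4$.

**Result 2** (see Theorem 3). For one matroid and arbitrary prefix-closed constraints, the gap is exactly $e$.

Berger et al. distinguish constraints on the sequence of boxes from constraints on their set. This distinction changes the answer.

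**Result 3** (see Theorem 4). For $k$ matroids and arbitrary downward-closed constraints on the visited set, the gap is at most $k+1$. For one matroid it is exactly $2$.

The proof of Result 3 also lowers the ordinary adaptivity gap for $k$ matroids, under any prefix-closed constraint, from $O(k\log k)$ to $k+1$ (Corollary 1).

**Technical Challenges and Techniques.** Following Gupta, Nagarajan, and Singla (2016), we obtain a schedule by running the optimal strategy on imaginary values. The difficulty is that good prices for a schedule depend on its later boxes, which depend on the earlier imaginary values. Such prices do not directly bound the adaptive optimum.

For Result 1, we build a fractional solution along the schedule without looking ahead. This solution can congest parts of a matroid by a factor $\log k$ more than standard online rounding tolerates. However, it uses each outcome with only about a $1/k$ fraction of its probability. We show that this slack absorbs the logarithm. We round offline so that each outcome displaces $O(\log k)$ others in expectation. A change of measure then shows that an online rule can imitate this rounding.

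For Result 2, we prove a matroid prophet inequality whose guarantee depends on how densely the probability mass fills the matroid. We then bound the adaptive optimum by the same quantity. For Result 3, we compute prices along the imaginary run and visit its boxes in reverse.

**Related Work.** Singla (2018) applies adaptivity gaps to constrained Pandora problems. Bechtel and Dughmi (2021), Berger et al. (2024), and Amanatidis et al. (2025) combine them with prophet inequalities. Bradac, Singla, and Zuzic (2019) prove that the adaptivity gap is $2$ for one matroid, and between $\Omega(\sqrt k)$ and $O(k\log k)$ for $k$ matroids. It is unbounded for general downward-closed selection constraints (see Rubinstein and Singla 2026).

Kleinberg and Weinberg (2019) prove prophet inequalities with ratio $2$ for one matroid and $O(k)$ for $k$ matroids. Fotakis, Platanos, and Tolias (2026) prove a lower bound of $k^{1-o(1)}$. Kalantarzadeh and Pashkovich (2026), MacRury, Nuti, and Vondrák (2026), and Abdi et al. (2026) derive prices from decompositions into chains of flats. These prophet inequalities concern a set of boxes fixed in advance.

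We borrow several ideas. Exponential penalties come from online packing (Buchbinder and Naor 2009), and matroid densities are used online by Hathcock et al. (2024). Our protected flats adapt a construction of Feldman, Svensson, and Zenklusen (2016). Our change of measure was suggested by arguments for spread set systems (Alweiss et al. 2021). The prices in Result 3 are a stochastic version of the local-ratio weights of Garg, Jordan, and Svensson (2021).

## Model and Preliminaries

Each box $i$ has a cost $c_i\ge0$ and a value $V_i\ge0$. The values are independent, with known finitely supported distributions. A *sequence constraint* $\mathcal F$ is a prefix-closed family of tuples of distinct boxes. It is a *set constraint* if it consists of all orderings of the sets in a downward-closed family. We are also given matroids $M_1,\dots,M_k$ on the boxes, and call a set *selectable* if it is independent in all of them. We assume there are no loops, since a loop can be replaced by an unconstrained box of value zero.

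A strategy visits boxes one at a time, keeping the visited tuple in $\mathcal F$. At each visit it either passes, or pays $c_i$ and observes $V_i$. At the end it chooses a selectable set of opened boxes. Its utility is their total value minus the costs paid. Let $\mathrm{OPT}$ be the largest expected utility.

A strategy is *simple* if it fixes its tuple before observing any value and decides irrevocably, at each visit, whether to select the box. Let $\mathrm{SIM}$ be the largest expected utility of a simple strategy.

Deadlines and time slots give sequence constraints, with dummy boxes for idle rounds. Deadlines on selection can only lower $\mathrm{OPT}$, and they do not affect a strategy that selects on the spot. Our upper bounds therefore also hold in their presence.

**Removing the costs.** Let $r_i$ solve $\mathbb E[(V_i-r_i)^+]=c_i$, taking $r_i=\max V_i$ if $c_i=0$. Put $Y_i=\min\{V_i,r_i\}^+$. For a tuple $\sigma$, let $\mathrm{val}(\sigma)$ be the largest expected total $Y$-value of an online rule that sees these variables in the order $\sigma$ and irrevocably builds a selectable set.

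Fix an optimal deterministic strategy, and let $P$ be its random tuple. This tuple is *predictable*: given its first $t-1$ boxes and their values, its next box is determined and still has its prior distribution. In $\mathrm{val}(P)$, all values are drawn afresh. The following reduction is standard (Kleinberg, Waggoner, and Weyl 2016; Esfandiari et al. 2019).

**Lemma 1.** We have
$$\mathrm{OPT}\le \mathbb E\Big[\max_{I\subseteq P\text{ selectable}}\ \sum_{i\in I}Y_i\Big],$$
and $\mathrm{SIM}\ge\mathrm{val}(\sigma)$ for every $\sigma\in\mathcal F$.

*Proof.* The decision to open $i$ is independent of $V_i$. We may therefore replace its cost by $(V_i-r_i)^+$ in expectation. Dropping this charge for unselected boxes gives the first inequality.

By backward induction, $\mathrm{val}(\sigma)$ is attained by a rule that selects $i$ when $Y_i>\theta$, where $\theta\in[0,\infty]$ depends on the past. Pass if $r_i\le\theta$. Otherwise, open $i$ and select it if $V_i>\theta$. In both cases the expected utility from $i$ is $\mathbb E[Y_i\mathbf 1\{Y_i>\theta\}]$. ∎

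**Matroid densities.** For a loopless matroid on $E$, write $\mathrm{rk}(S\mid T)=\mathrm{rk}(S\cup T)-\mathrm{rk}(T)$. A *flat* is a set equal to its span. For $x\in\mathbb R_{\ge0}^E$ and $\ell\ge0$, define the *excess*
$$\mathrm{ex}_\ell(x)=\max_{T\subseteq E}\big(x(T)-\ell\,\mathrm{rk}(T)\big).$$
The objective is supermodular, so it has a largest maximizer $T_\ell(x)$, which grows with $x$. The excess is convex in $x$, and its right derivative in coordinate $f$ is $\mathbf 1\{f\in T_\ell(x)\}$. As a function of $\ell$, it decreases piecewise linearly from $x(E)$ to $0$. Away from its breakpoints, every maximizer has rank $-\partial_\ell\,\mathrm{ex}_\ell(x)$.

A pair of flats $F\subsetneq F'$ has *density* $\Lambda=x(F'\setminus F)/\mathrm{rk}(F'\mid F)$. It is *balanced* if $x(T)\le\Lambda\,\mathrm{rk}(T\mid F)$ for all $T\subseteq F'\setminus F$. A chain of flats is balanced if each of its steps is. Any two nested flats are joined by a balanced chain with decreasing densities, obtained by repeatedly taking the largest densest extension. We call it the *principal chain*.

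The next lemma extends the correlation gap for matroid rank (Calinescu et al. 2007). It allows arbitrary additional elements to be contracted adaptively as the process runs.

**Lemma 2.** Let $F\subsetneq F'$ be balanced with density $\Lambda$ for $x\in[0,1]^E$, and let $D=F'\setminus F$. The elements of $E$ arrive in the order $1,\dots,n$. Each $i\in D$ is *active* with probability $x_i$, conditionally on the past. Let $\emptyset=A_0\subseteq\dots\subseteq A_n$ be adapted random sets. Call $i\in D$ *new* if it is active and lies outside $\mathrm{span}(F\cup A_{i-1})$. If every new $i$ belongs to $A_i$, then the number $Z$ of new elements satisfies
$$\mathbb E[Z]\ge(e^\Lambda-1)\,\mathbb E[\mathrm{rk}(F'\mid F\cup A_n)].$$
In particular, the set $R$ of active elements satisfies $\mathbb E[\mathrm{rk}(R\mid F)]\ge(1-e^{-\Lambda})\,\mathrm{rk}(F'\mid F)$.

*Proof.* Let $D_{>i}$ be the part of $D$ arriving after $i$. For a step $i$, a set $A$, and $\ell\in[0,\Lambda]$, put
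$$\varphi_\ell(T)=\ell\,\mathrm{rk}(F'\mid F\cup A\cup T)-x(D_{>i}\setminus T),\qquad d_i(\ell,A)=\max_{T\subseteq D}\varphi_\ell(T).$$
Let $\mu$ be the measure with density $e^{\Lambda-\ell}$ on $[0,\Lambda]$ and an additional unit atom at $\Lambda$. For $\ell_0\in[0,\Lambda]$,
$$\mu([\ell_0,\Lambda])=e^{\Lambda-\ell_0},\qquad \int(\ell-\ell_0)^+\,d\mu=e^{\Lambda-\ell_0}-1.\tag{1}$$
Set $W_i(A)=\int d_i(\ell,A)\,d\mu$, which is nonincreasing in $A$. Balance gives $W_0(\emptyset)=0$, and (1) gives $W_n(A)=(e^\Lambda-1)\,\mathrm{rk}(F'\mid F\cup A)$. It suffices to show that $W_i(A_i)$, minus the number of new elements so far, is a supermartingale.

Steps outside $D$ cannot increase it. Fix $i\in D$ and $A=A_{i-1}$, and put $y(\ell)=d_i(\ell,A)-d_i(\ell,A+i)\ge0$. Here $d_i(\ell,A+i)$ is the maximum of $\varphi_\ell$ over sets containing $i$. Also, $d_{i-1}(\ell,A)$ is the maximum of $\varphi_\ell(T)-x_i\mathbf 1\{i\notin T\}$. Hence
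$$d_i(\ell,A)-d_{i-1}(\ell,A)\le x_i\mathbf 1\{y(\ell)>0\}.$$
If $y$ vanishes identically, we are done. Otherwise $i\notin\mathrm{span}(F\cup A)$, so $i$ is new with probability $x_i$. The expected change is then at most
$$x_i\Big(\int\big(\mathbf 1\{y>0\}-y\big)\,d\mu-1\Big).\tag{2}$$

Suppose $y(\ell')>0$ and $\ell>\ell'$. Let $T'$ maximize $\varphi_{\ell'}$. Then $i\notin\mathrm{span}(F\cup A\cup T')$, since otherwise $T'+i$ would also be a maximizer. For every $T\ni i$, supermodularity gives
$$\varphi_\ell(T\cap T')-\varphi_\ell(T)\ge\varphi_{\ell'}(T')-\varphi_{\ell'}(T\cup T')+(\ell-\ell')\ge\ell-\ell'.$$
Thus $y(\ell)\ge(\ell-\ell_0)^+$ for $\ell_0=\inf\{\ell:y(\ell)>0\}$. By (1), expression (2) is nonpositive.

For the last statement, let $A_i$ consist of the active elements so far. Then $Z=\mathrm{rk}(R\mid F)$ and $\mathrm{rk}(F'\mid F\cup A_n)=\mathrm{rk}(F'\mid F)-Z$. ∎

## Our Strategy

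This section proves the upper bound in Result 1. Set
$$\kappa=4k,\qquad K=\kappa+1,\qquad h=\frac{\ln K}{\kappa},$$
so that $\int_0^h e^{\kappa\ell}\,d\ell=1$.

An *item* is a pair $f=(i,w)$, where $w>0$ is in the support of $Y_i$. Its weight is $w_f=w$ and its probability is $p_f=\Pr[Y_i=w]$. Extend each matroid to the items by making the items of a box parallel. For a vector $z$ on the items, let $z^v$ keep the coordinates of weight greater than $v$ and set the others to zero. With excesses computed in $M_j$, define
$$G_j(x)=\int_0^\infty e^{\kappa\ell}\,\mathrm{ex}^j_\ell(x)\,d\ell,\qquad \Phi(z)=\sum_{j=1}^k\int_0^\infty G_j(z^v)\,dv.$$

We draw the schedule $P$ by simulating the optimal strategy, and then proceed in three steps.

**Choosing target probabilities.** Start from $z=0$ and process the items box by box, in the order of $P$. For each item $f$, choose $z_f\in[0,p_f/K]$ to maximize $w\cdot z/8-\Phi(z)$ with the other coordinates fixed. This objective never decreases, so at the end
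$$\Phi(z)\le w\cdot z/8.\tag{3}$$

**Pruning a random sample.** Let $R$ contain each item $f$ independently with probability $z_f$. Let $v_1>v_2>\cdots$ be the distinct weights, and let $R_t$ consist of the items of $R$ with weight at least $v_t$.

In each matroid $M_j$, build deterministic flats $\emptyset=H_0\subseteq H_1\subseteq\cdots$. To obtain $H_t$, start from $H=H_{t-1}$. While some $f\notin H$ satisfies $\Pr[f\in\mathrm{span}(H\cup R_t)]>2h$, replace $H$ by $\mathrm{span}(H+f)$.

Sort the items by decreasing weight, breaking ties in a fixed way. Matroid $M_j$ *discards* an item $f\in R$ of weight $v_t$ if $f$ is spanned by $H_t$ together with the items of $R$ preceding $f$ in this order. Let $S(R)$ be the set of items of $R$ that no matroid discards. It is independent in every matroid. Obtain $A$ by keeping each item of $S(R)$ independently with probability $1/2$.

**Imitating the sample online.** Let $A_{<i}$ be the part of $A$ belonging to boxes visited before $i$. We generate a copy of $A$ one box at a time. Suppose that the part generated before box $i$ is $B$. Draw an item $f$ of that box, or no item, with probabilities
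$$\gamma_f=\Pr[f\in A\mid A_{<i}=B].$$
Couple this draw maximally with the real value $Y_i$, so that the event "$f$ is drawn and $Y_i=w_f$" has probability $\min\{\gamma_f,p_f\}$. Select box $i$ exactly when one of these events occurs. A drawn item joins the copy whether or not its box is selected. The copy has the law of $A$, so the selected set is selectable.

**Theorem 1.** For every sequence constraint and every $k$ matroids, $\mathrm{OPT}\le(80k+5)\,\mathrm{SIM}$.

*Proof.* We analyze the three steps in turn.

**Lemma 3.** We have $\mathrm{OPT}\le(16k+1)\,\mathbb E[w\cdot z]$, where the expectation is over $P$.

*Proof of Lemma 3.* Consider the simulated run. Let $I$ be a maximum-weight selectable set among the items realized on $P$. Call $f$ *full* if $z_f=p_f/K$. The coordinates of a box are chosen without using its value. By predictability, the realized full items have expected total weight at most $K\,\mathbb E[w\cdot z]$.

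If $f\in I$ is not full, then the right derivative of $\Phi$ in coordinate $f$ was at least $w_f/8$ when $z_f$ was fixed. The sets $T_\ell$ only grow afterwards, so the final vector satisfies
$$\frac{w_f}{8}\le\sum_j\int_0^{w_f}\!\!\int_0^\infty e^{\kappa\ell}\,\mathbf 1\{f\in T^j_\ell(z^v)\}\,d\ell\,dv.$$
Integration by parts gives
$$\int_0^\infty e^{\kappa\ell}\,\mathrm{rk}_j(T^j_\ell(x))\,d\ell=\|x\|_1+\kappa G_j(x).$$
Since $I$ is independent in each matroid, its items that are not full have total weight at most $8(k\,w\cdot z+\kappa\Phi(z))$. By (3), this is at most $12k\,w\cdot z$. Add the two bounds and apply Lemma 1. ∎

From now on, fix $P$ and $z$. Pruning retains most of the weight, and no item has much influence on the others.

**Lemma 4.** We have $\mathbb E[w(S(R))]\ge\frac34\,w\cdot z$. For each item $f$, we also have $S(R+f)-f\subseteq S(R-f)$, and
$$N_f=|S(R-f)\setminus S(R+f)|\quad\text{satisfies}\quad\mathbb E[N_f]\le2kh.$$

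*Proof of Lemma 4.* Fix $M_j$ and $t$. Write $H=H_t$, and let $x$ be the vector of marginals of $R_t$. The expected number of items of $R_t$ that $M_j$ discards is at most
$$\nu=\mathbb E\big[|R_t|-\mathrm{rk}(R_t\mid H)\big].$$

Let $f_1,\dots,f_d$ be the items added while constructing $H_1,\dots,H_t$. They form a basis of $H$. The difference $\mathrm{rk}(R_t)-\mathrm{rk}(R_t\mid H)$ counts the indices $a$ with $f_a\in\mathrm{span}(R_t\cup\{f_1,\dots,f_{a-1}\})$. Each such event has probability greater than $2h$. Therefore
$$\nu\ge2h\,\mathrm{rk}(H).\tag{4}$$

Next take the principal chain $(F_b)$ for $x$, from $H$ to the ground set. Let its steps have ranks $d_b$ and densities $\Lambda_b$. Since $\mathrm{rk}(R_t\mid H)\ge\sum_b\mathrm{rk}(R_t\cap F_b\mid F_{b-1})$, Lemma 2 gives
$$\nu\le x(H)+\sum_b d_b(\Lambda_b-1+e^{-\Lambda_b})=\int_0^\infty e^{-\ell}\Big[x(H)+\sum_b d_b(\Lambda_b-\ell)^+\Big]d\ell.$$
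The bracket equals $x(F)-\ell\,\mathrm{rk}(F\mid H)$ for some flat $F$ of the chain. It is thus at most $\mathrm{ex}_{\min\{\ell,h\}}(x)+h\,\mathrm{rk}(H)$. Using $e^{-\ell}\le e^{\kappa\ell}$ and $\int_0^he^{\kappa\ell}d\ell=1$, we obtain
$$\nu-h\,\mathrm{rk}(H)\le\mathrm{ex}_h(x)+\int_0^h e^{\kappa\ell}\big(\mathrm{ex}_\ell(x)-\mathrm{ex}_h(x)\big)\,d\ell\le G_j(x).$$
Together with (4), this gives $\nu\le2G_j(x)$. Integrating over weights and summing over matroids bounds the expected discarded weight by $2\Phi(z)\le w\cdot z/4$.

For the second statement, adding $f$ only enlarges spans, which proves the inclusion. Suppose that $M_j$ keeps an item $g$ of weight $v_t$ in $R-f$ but discards it in $R+f$. Let $B_g$ consist of $H_t$ and the items of $R-f$ preceding $g$. By the exchange property,
$$f\notin\mathrm{span}(B_g),\qquad f\in\mathrm{span}(B_g+g).$$
Since $B_g+g\subseteq B_{g'}$ for every later $g'$, there is at most one such $g$.

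Moreover, $f\notin H_t$. Let $s\ge t$ be the last index with $f\notin H_s$, which does not depend on $R$. The existence of $g$ implies $f\in\mathrm{span}(H_s\cup R_s)$, and this event has probability at most $2h$ by construction. Summing over the matroids proves the claim. ∎

**Lemma 5.** We have $\mathrm{val}(P)\ge w\cdot z/5$.

*Proof of Lemma 5.* The online rule collects an item $f$ of box $i$ with probability
$$\sum_B\min\big\{\Pr[f\in A,\ A_{<i}=B],\ p_f\Pr[A_{<i}=B]\big\}.\tag{5}$$
Let $\mathcal E$ be the event $N_f\le\log_2K$, which depends only on $R-f$. By Lemma 4 and Markov's inequality, $\Pr[\mathcal E^c]\le2kh/\log_2K=(\ln2)/2$.

Condition on a value of $R-f$ in $\mathcal E$. The part of $S(R+f)$ before box $i$ is obtained from the corresponding part of $S(R-f)$ by deleting at most $\log_2K$ items. Any $B$ is therefore at most $K$ times as likely to be a uniformly random subset of the former as of the latter. It follows that
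$$\Pr[f\in A,\ A_{<i}=B,\ \mathcal E]\le\frac{z_fK}{2}\Pr[A_{<i}=B\mid f\notin R]\le p_f\Pr[A_{<i}=B],$$
where we used $z_fK\le p_f$ and $z_f\le1/2$. Thus (5) is at least
$$\Pr[f\in A,\ \mathcal E]\ge\tfrac12\big(\Pr[f\in S(R)]-z_f(\ln2)/2\big).$$
Multiply by $w_f$ and sum. By Lemma 4, the expected value is at least $\frac12\big(\frac34-\frac{\ln2}{2}\big)\,w\cdot z\ge w\cdot z/5$. ∎

Lemmas 1, 3, and 5 give $\mathrm{SIM}\ge\mathbb E[\mathrm{val}(P)]\ge\mathrm{OPT}/(80k+5)$. ∎

## A Matching Lower Bound

We build gadgets in which an adaptive strategy selects $\Theta(\log k)$ boxes. Once a gadget is finished, certain resources are used by none of those boxes, but heavily used by almost all the others. Later gadgets compete for exactly these resources.

**Theorem 2.** There are instances with a sequence constraint, $k$ partition matroids, and zero costs for which $\mathrm{OPT}/\mathrm{SIM}=\Omega(k)$.

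*Proof.* By adding free matroids, it suffices to consider $k=4^m$ for large $m$. Let $n$ be sufficiently large in terms of $m$.

**Construction.** There are $k$ classes, and class $j$ has $n_j=n^{k+1-j}$ gadgets. Each gadget $g$ has a resource $(g,x)$ for every index $x\in[k]$. A box uses at most one resource of each index. Matroid $M_x$ allows at most one selected box on each resource of index $x$.

A *run* processes the classes in increasing order, one gadget at a time. Each gadget $g$ has $m$ phases and maintains a set $U$, initially $[k]$. After its last phase, the resources $(g,x)$ with $x\in U$ are called *exposed*.

For a phase of gadget $g$ in class $j$, consider the following experiment. Independently for each $x\in[k]$, toss a fair coin.

- On heads, use $(g,x)$ if $x\in U$.
- On tails, choose $i\in[k]$ uniformly. If $i<j$ and class $i$ has exposed resources of index $x$, use a uniformly random one.

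Represent this experiment by the uniform distribution on a finite set $\Omega$. The phase has one box for each outcome in $\Omega$, using the corresponding resources. Each box has value $1/n_j$ with probability $1/|\Omega|$, and value zero otherwise.

The run visits all these boxes and names one of them the *leader*. Every index at which the leader's coin is heads is then removed from $U$. Different histories of leaders lead to distinct boxes.

A box in a run is *thin* if it uses fewer than $2^m/4$ exposed resources of its own gadget. A run is *regular* if:

1. each class $i$ has between $n_i2^{-m}/2$ and $2n_i2^{-m}$ exposed resources of each index; and
2. the expected values of its thin boxes sum to at most $1$.

Let $\mathcal F$ consist of the prefixes of the tuples of regular runs.

**An adaptive strategy.** Choose each leader uniformly among the nonzero boxes of its phase, or among all its boxes if none is nonzero. By symmetry, the leader is uniform on $\Omega$. Each resource is therefore exposed independently with probability $2^{-m}$, and condition 1 holds with probability tending to one as $n$ grows.

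For a uniformly random box of a phase, the number of exposed resources it uses in its own gadget is binomial with mean $2^m/2$. By a Chernoff bound, it is thin with probability at most $e^{-2^m/16}$. The expected values of all boxes in a run sum to $km$. By Markov's inequality, condition 2 fails with probability at most $km\,e^{-2^m/16}$. Hence the run is regular with probability at least $9/10$.

Select every nonzero leader that shares no resource with an earlier leader. The resources that leaders use in their own gadgets are distinct and not exposed. Conflicts therefore occur only on exposed resources. There are at most $2mn_{i+1}$ leaders after class $i$. Under condition 1, they choose among at least $n_i2^{-m}/2$ resources of each index in that class. The probability that a given leader has a conflict thus tends to zero as $n$ grows.

Each leader is nonzero with probability at least $1-1/e$, and the total value never exceeds $km$. Halt before any step that would leave $\mathcal F$. This gives
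$$\mathrm{OPT}\ge\big(1-1/e-o(1)-1/10\big)km\ge km/2.$$

**Simple strategies.** Fix a regular run. Let $Z_j$ be the value selected from the boxes of class $j$ that are not thin, and put $S_j=Z_1+\dots+Z_j$. These boxes use at least $Z_jn_j2^m/4$ of the at most $2n_j2^m$ exposed resources of class $j$. In particular, $Z_j\le8$.

Condition on everything before class $j$. Let $\beta_x$ be the probability that the experiment, given tails at $x$, chooses a resource already in use. Each exposed resource of index $x$ in a class $i<j$ is chosen with probability at least $2^m/(2kn_i)$. Consequently $\sum_x\beta_x\ge S_{j-1}/8$.

In each phase of class $j$, the fraction of boxes that can still be selected is at most $\prod_x(1-\beta_x/2)$. Therefore
$$\mathbb E[Z_j\mid\text{past}]\le m\,e^{-S_{j-1}/16}.$$
When $S_j$ first exceeds $16\ln(km)$, it does so by at most $8$. The remaining classes then add at most $1$ in expectation, and so do the thin boxes. We conclude that $\mathrm{SIM}\le16\ln(km)+10=O(m)$. ∎

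## A Single Matroid

For one matroid, the following quantity connects the adaptive optimum to online selection:
$$\Psi(x)=\int_0^1e^{\ell-1}\,\mathrm{rk}(T_\ell(x))\,d\ell.$$
Given a tuple, let $E$ be its set of boxes and restrict the matroid to $E$. Write $p^u_i=\Pr[Y_i>u]$ for $i\in E$.

**Theorem 3.** For every sequence constraint and one matroid, $\mathrm{OPT}\le e\cdot\mathrm{SIM}$. The constant $e$ is optimal, even for partition matroids, two-point distributions, and zero costs.

*Proof.* We first bound the optimum.

**Lemma 6.** For the random tuple $P$, we have $\mathrm{OPT}\le e\cdot\mathbb E\big[\int_0^\infty\Psi(p^u)\,du\big]$.

*Proof of Lemma 6.* Fix $u$, and let $R=\{i\in P:Y_i>u\}$ in the run that produced $P$. Write $p=p^u$ and $\rho(\ell)=p(E)-\mathrm{ex}_\ell(p)$. Fix $\ell$ different from the breakpoints of the finitely many possible functions $\rho$.

In the order of $P$, give each box the largest $z_i\le p_i$ that preserves $z(S)\le\ell\,\mathrm{rk}(S)$ for all $S$. The resulting vector is maximal under these constraints. By the polymatroid theorem of Edmonds (1970), every such maximal vector has total
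$$z(E)=\min_T\big(\ell\,\mathrm{rk}(T)+p(E\setminus T)\big)=\rho(\ell).$$
The minimum is attained at $T_\ell(p)$, which forces $z_i=p_i$ outside $T_\ell(p)$. Hence $\mathrm{rk}(R)\le\mathrm{rk}(T_\ell(p))+\sum_{i\in R}z_i/p_i$. Predictability gives
$$\mathbb E[\mathrm{rk}(R)]\le\mathbb E[\rho'(\ell)+\rho(\ell)].$$

Multiply by $\ell e^{\ell-1}$ and integrate over $[0,1]$. The left side becomes $\mathbb E[\mathrm{rk}(R)]/e$. Integration by parts gives $\int_0^1\ell e^{\ell-1}\rho=\int_0^1(1-\ell)e^{\ell-1}\rho'$, so the right side becomes $\mathbb E[\Psi(p)]$. Integrate over $u$ and apply Lemma 1. ∎

It remains to prove that every tuple $\sigma$ satisfies
$$\mathrm{val}(\sigma)\ge\int_0^\infty\Psi(p^u)\,du.\tag{6}$$
For a balanced chain $\mathcal C=(F_b)$ with densities $\Lambda_b$, and a set $A$, put
$$g(\mathcal C,A)=\sum_b(e^{\Lambda_b}-1)\,\mathrm{rk}(F_b\mid F_{b-1}\cup A).$$

**Lemma 7.** If $\mathcal C$ is a balanced chain for $x$ from a flat $H$ to $E$, then
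$$\Psi(x)\le(1-1/e)\,\mathrm{rk}(H)+g(\mathcal C,\emptyset)/e.$$

*Proof of Lemma 7.* Let $\eta(\ell)=\max_{T\supseteq H}\big(x(T\setminus H)-\ell\,\mathrm{rk}(T\mid H)\big)$. By supermodularity, adding $T_\ell(x)$ to a maximizer gives another maximizer. Thus $\mathrm{rk}(T_\ell(x))\le\mathrm{rk}(H)-\eta'(\ell)$ almost everywhere. The function $\eta$ is nonincreasing and eventually zero, so
$$\Psi(x)\le(1-1/e)\,\mathrm{rk}(H)+\frac1e\Big(\eta(0)+\int_0^\infty e^\ell\eta(\ell)\,d\ell\Big).$$
Since $\mathrm{rk}(T\mid H)\ge\sum_b\mathrm{rk}(T\cap F_b\mid F_{b-1})$, balance implies
$$\eta(\ell)\le\sum_b\mathrm{rk}(F_b\mid F_{b-1})(\Lambda_b-\ell)^+.$$
Finally, $\Lambda+\int_0^\Lambda e^\ell(\Lambda-\ell)\,d\ell=e^\Lambda-1$. ∎

Let $\bar v$ be the largest possible $Y$-value. A price vector $\pi\in[0,\bar v]^E$ is *closed* if $H_u=\{i:\pi_i\ge u\}$ is a flat for every $u>0$. A *$u$-chain* is a balanced chain for $p^u$ from $H_u$ to $E$. Define
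$$\Pi(A)=\int_0^{\bar v}\mathrm{rk}(H_u\mid A)\,du.$$

**Lemma 8.** There is a closed price vector such that, for every random set $A$,
$$\mathbb E[\Pi(A)]\le\int_0^{\bar v}\max_{\mathcal C}\mathbb E[g(\mathcal C,A)]\,du,\qquad \Pi(\emptyset)\ge\int_0^{\bar v}\min_{\mathcal C}g(\mathcal C,\emptyset)\,du.\tag{7}$$
In each integrand, $\mathcal C$ ranges over the $u$-chains.

*Proof of Lemma 8.* Call $(\pi,v)$ *good* if $\pi$ is closed and (7) holds with the two displayed integrals taken over $(v,\bar v)$. The pair $(0,\bar v)$ is good.

The good pairs form a compact set. Indeed, along a convergent sequence of price vectors, $H_u$ is eventually constant unless $u$ is a coordinate of the limit. Closedness therefore passes to the limit, and dominated convergence preserves both inequalities. Choose a good pair with smallest $v$, and suppose $v>0$.

The vector $p^u$ is constant for $u$ slightly below $v$. The level sets of $\pi$ give a chain from $H_v$ to $E$. Refine each step by its principal chain for this vector, obtaining a balanced chain $\mathcal C=(F_b)$. All boxes in $F_b\setminus F_{b-1}$ have the same price $t_b<v$. Raise that price by $\delta(e^{\Lambda_b}-1)$.

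Among steps with equal prices, the densities decrease. For small $\delta>0$, the new prices are therefore nonincreasing in $b$ and smaller than $v-\delta$. The new vector is closed, its level sets for $u\ge v$ are unchanged, and $\mathcal C$ is a $u$-chain for every $u\in(v-\delta,v)$.

Both before and after the change, with $t_b$ denoting the current prices,
$$\Pi(A)=\int_0^{\bar v}\mathrm{rk}(H_u\cap H_v\mid A)\,du+\sum_bt_b\,\mathrm{rk}(F_b\mid F_{b-1}\cup A).$$
So $\Pi(A)$ increases by exactly $\delta\,g(\mathcal C,A)$ for every $A$. We obtain a good pair at $v-\delta$, a contradiction. ∎

We use $\Pi$ to set thresholds, in the manner of Kleinberg and Weinberg (2019). When box $i$ arrives and the selected set is $A'$, select it if $Y_i$ exceeds
$$\theta_i=\sup\{u>0:i\in\mathrm{span}(A'\cup H_u)\},$$
with $\sup\emptyset=0$. This threshold is infinite if $A'$ spans $i$. Otherwise it equals $\Pi(A')-\Pi(A'+i)$.

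Let $A$ be the final selected set, and let $Z_u$ count the boxes with $\theta_i<u<Y_i$. The thresholds telescope, so
$$\sum_{i\in A}Y_i=\Pi(\emptyset)-\Pi(A)+\int_0^{\bar v}Z_u\,du.$$
Apply Lemma 2 to each step of any $u$-chain $\mathcal C$, calling $i$ active when $Y_i>u$. Every flat of the chain contains $H_u$, so a new box has $\theta_i<u$. It is therefore selected and counted by $Z_u$. Hence $\mathbb E[Z_u]\ge\mathbb E[g(\mathcal C,A)]$.

The first inequality of (7) now gives $\mathrm{val}(\sigma)\ge\Pi(\emptyset)$. The second gives
$$\Pi(\emptyset)\ge\int_0^{\bar v}\Big((1-1/e)\,\mathrm{rk}(H_u)+\min_{\mathcal C}g(\mathcal C,\emptyset)/e\Big)du.$$
Lemma 7 yields (6), and Lemmas 1 and 6 yield $\mathrm{OPT}\le e\cdot\mathrm{SIM}$.

**Tightness.** Fix $p\in(0,1)$ and put $q=1-p$. There are $n$ groups of $m$ boxes, and at most one box may be selected from each group. Box $t$ of a group has value $q^{1-t}$ with probability $p$, and zero otherwise. It may be visited only after box $t-1$ of its group. At most $\lceil nq^{t-1}\rceil$ boxes of index $t$ may be visited overall.

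An adaptive strategy proceeds in rounds. In round $t$ it continues as many groups without a success as the quota permits. By the law of large numbers, it collects $(1-o(1))np$ in expectation per round as $n\to\infty$. Thus $\mathrm{OPT}\ge(1-o(1))nmp$.

Suppose a fixed tuple visits $T$ boxes of some group. Their nonzero values increase along the group, while the value of continuing decreases. An optimal online rule therefore takes the first success among the last $s$ boxes, for some $s$. Its expected value is $spq^{s-T}\le q^{-T}/e$. If $T_j$ is the number of boxes visited in group $j$, the quotas imply
$$\sum_jq^{-T_j}=n+\sum_{t=1}^m pq^{-t}\,|\{j:T_j\ge t\}|\le(1+o(1))\,n\,(1+mp/q).\tag{8}$$
Hence $\mathrm{SIM}/\mathrm{OPT}\le(1+o(1))(1+mp/q)/(e\,mp)$. This tends to $1/e$ as $p\to0$ and $mp\to\infty$. ∎

## Set Constraints

Under a set constraint, a simple strategy may reverse the simulated tuple. Prices computed without looking ahead then depend only on boxes that it has yet to visit.

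**Theorem 4.** For every set constraint and every $k$ matroids, $\mathrm{OPT}\le(k+1)\,\mathrm{SIM}$. For $k=1$, the constant $2$ is optimal.

*Proof.* Number the boxes of $P$ as $1,\dots,T$. We assign weights $\tau^j_t$ in this order. Given the earlier weights, let $H^j_{t-1,u}=\{s<t:\tau^j_s\ge u\}$ and define
$$\theta^j_t(A)=\sup\{u>0:t\in\mathrm{span}_j(A\cup H^j_{t-1,u})\},$$
$$q_t=\mathbb E\Big[\Big(Y_t-\sum_j\theta^j_t(\emptyset)\Big)^+\Big],\qquad\tau^j_t=\theta^j_t(\emptyset)+q_t.$$
The expectation defining $q_t$ is over a fresh copy of $Y_t$. Put $Q_t=q_1+\dots+q_t$ and $\Pi^j_t(A)=\int_0^\infty\mathrm{rk}_j(H^j_{t,u}\mid A)\,du$. Then
$$\Pi^j_t(A)-\Pi^j_{t-1}(A)=\big(\tau^j_t-\theta^j_t(A)\big)^+.\tag{9}$$

In particular, $\Pi^j_t(\emptyset)=Q_t$. Every selectable $I$ therefore satisfies $\sum_{t\in I}\tau^j_t\le Q_T$ for each $j$, and so
$$\sum_{t\in I}Y_t\le kQ_T+\sum_t\Big(Y_t-\sum_j\theta^j_t(\emptyset)\Big)^+.$$
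Predictability and Lemma 1 give $\mathrm{OPT}\le(k+1)\,\mathbb E[Q_T]$.

Now visit $T,\dots,1$ with fresh values. When the selected set is $A$, select $t$ if $Y_t>\theta=\sum_j\theta^j_t(A)$. This threshold is infinite if $A+t$ is not selectable. We claim that the expected value obtained from boxes $t,\dots,1$ is at least
$$\Gamma_t(A)=\sum_j\Pi^j_t(A)-(k-1)Q_t.$$

The claim holds for $t=0$. If $\theta$ is finite, then $\Gamma_{t-1}(A+t)=\Gamma_{t-1}(A)-\theta$. By induction, the expected value is thus at least $\Gamma_{t-1}(A)+\mathbb E[(Y_t-\theta)^+]$, whether or not $\theta$ is finite. Put $\Delta_j=\theta^j_t(A)-\theta^j_t(\emptyset)\ge0$. By (9),
$$\Gamma_t(A)-\Gamma_{t-1}(A)=q_t-\sum_j\min\{q_t,\Delta_j\}\le\Big(q_t-\sum_j\Delta_j\Big)^+\le\mathbb E[(Y_t-\theta)^+].$$
This proves the claim. The reversed tuple is feasible and has online value at least $\Gamma_T(\emptyset)=Q_T$, so $\mathrm{SIM}\ge\mathbb E[Q_T]$.

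For tightness, take the instance in Theorem 3 and allow every ordering of every subset of a feasible tuple. The expected maximum of the first $T$ boxes of a group is
$$\sum_{t\le T}pq^{T-t}q^{1-t}\le q^{-T}/2.$$
Inequality (8) now gives a ratio approaching $2$. ∎

If selections may be postponed, the reversed rule can be run after all boxes of $P$ have been opened in their original order. This gives the following consequence for stochastic probing.

**Corollary 1.** With zero costs, any sequence constraint, and any $k$ matroids, there is a fixed feasible tuple whose best selectable subset has expected value at least $\mathrm{OPT}/(k+1)$.

## Discussion and Further Directions

Under matroid constraints, the losses from fixing a schedule and from deciding immediately do not multiply. Our proofs obtain the schedule from an optimal adaptive strategy, so they do not provide an efficient way to find it. It would be useful to attain these guarantees efficiently for concrete constraints, such as time slots combined with precedence. We also leave open the exact gap for two or more matroids, and the order of growth of the gap under set constraints.

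## References

Abdi, H.; Banihashem, K.; Hajiaghayi, M.; and Mittal, D. 2026. Optimal Matroid Prophets against Almighty Adversaries and Delegation. arXiv:2611.30933.

Alweiss, R.; Lovett, S.; Wu, K.; and Zhang, J. 2021. Improved Bounds for the Sunflower Lemma. *Annals of Mathematics*, 194(3).

Amanatidis, G.; Berger, B.; Ezra, T.; Feldman, M.; Fusco, F.; Reiffenhäuser, R.; and Tsikiridis, A. 2025. Pandora's Box Problem With Time Constraints. arXiv:2407.15261.

Bechtel, C.; and Dughmi, S. 2021. Delegated Stochastic Probing. In *ITCS*.

Berger, B.; Ezra, T.; Feldman, M.; and Fusco, F. 2024. Pandora's Problem with Deadlines. In *AAAI*.

Bradac, D.; Singla, S.; and Zuzic, G. 2019. (Near) Optimal Adaptivity Gaps for Stochastic Multi-Value Probing. In *APPROX-RANDOM*.

Buchbinder, N.; and Naor, J. 2009. Online Primal-Dual Algorithms for Covering and Packing. *Mathematics of Operations Research*, 34(2).

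Calinescu, G.; Chekuri, C.; Pál, M.; and Vondrák, J. 2007. Maximizing a Submodular Set Function Subject to a Matroid Constraint. In *IPCO*.

Edmonds, J. 1970. Submodular Functions, Matroids, and Certain Polyhedra. In *Combinatorial Structures and Their Applications*.

Esfandiari, H.; Hajiaghayi, M.; Lucier, B.; and Mitzenmacher, M. 2019. Online Pandora's Boxes and Bandits. In *AAAI*.

Feldman, M.; Svensson, O.; and Zenklusen, R. 2016. Online Contention Resolution Schemes. In *SODA*.

Fotakis, D.; Platanos, C.; and Tolias, T. 2026. A Nearly Tight Lower Bound for Matroid Intersection Prophet Inequalities. arXiv:2609.20696.

Garg, P.; Jordan, L.; and Svensson, O. 2021. Semi-Streaming Algorithms for Submodular Matroid Intersection. In *IPCO*.

Gupta, A.; Nagarajan, V.; and Singla, S. 2016. Algorithms and Adaptivity Gaps for Stochastic Probing. In *SODA*.

Hathcock, D.; Jin, B.; Patton, K.; Sarkar, S.; and Zlatin, M. 2024. The Online Submodular Assignment Problem. In *FOCS*.

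Kalantarzadeh, S.; and Pashkovich, K. 2026. Simple and Almost Non-Adaptive 1/2-Approximation for Matroid Prophet Inequalities. arXiv:2607.20269.

Kleinberg, R.; Waggoner, B.; and Weyl, E. G. 2016. Descending Price Optimally Coordinates Search. In *EC*.

Kleinberg, R.; and Weinberg, S. M. 2019. Matroid Prophet Inequalities and Applications to Multi-Dimensional Mechanism Design. *Games and Economic Behavior*, 113.

MacRury, C.; Nuti, P.; and Vondrák, J. 2026. Prophet Inequalities and Online Contention Resolution for Matchoids. arXiv:2609.20939.

Qin, S.; Zhang, C.; Zhang, Y.; and Zhu, Z. 2026. A 1/2-Approximation for Pandora's Problem with Deadlines. arXiv:2610.13775.

Rubinstein, A.; and Singla, S. 2026. Secretary, Prophet, and Stochastic Probing via Big-Decisions-First. arXiv:2604.00437.

Singla, S. 2018. The Price of Information in Combinatorial Optimization. In *SODA*.

Weitzman, M. L. 1979. Optimal Search for the Best Alternative. *Econometrica*, 47(3).
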